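# How Much Can Withholding Estimates Help MIMO Radar? The Optimum Localization Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint detection and estimation tests of Moustakides, Jajamovich, Tajer and Wang improve MIMO radar localization by withholding unreliable estimates. We determine how large this improvement can be when the waveforms are optimized as well. We assume a uniformly distributed Swerling I target, no path loss and no bandwidth limit. Let $E$ be the energy per transmitter and $\beta$ the probability that a target yields no estimate. For every fixed $\beta$ below an explicit constant, the least conditional mean square error equals $e^{-Ez(\beta)}$ up to a factor polynomial in $E$. Here $z(\beta)$ is the $\beta$-quantile of an explicit minimum of weighted sums of path gains. For one transmitter, or asymptotically orthogonal waveforms, this exponent is exact for all $\beta$. By contrast, the Neyman-Pearson test and the GLRT at a fixed false alarm probability give only polynomial decay, whatever the waveforms and the estimator. We also locate the transition between the two behaviors. It occurs at $\beta=E^{-D+o(1)}$, where the integer $D$ is determined by the geometry and, in dimension two or more, is smaller than the detection diversity.

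## I. Introduction

A radar may be certain that a target exists and still have little idea where it is. One strong echo settles the detection problem, but it only confines the target to a curve or a surface. Moustakides, Jajamovich, Tajer and Wang [1] therefore allow the receiver to withhold its estimate, and they measure the error over the released estimates only. For a given observation model they find the optimum single-step and two-step rules. Their MIMO radar simulations, with one family of waveforms, show gains that grow quickly with the SNR. This raises two questions. How large can the gain be, and how many estimates must be given up to obtain it?

Two lines of work bear on these questions. The first concerns radar and joint inference. With $M$ transmitters and $N$ receivers, widely separated, the detection diversity is $MN$ [2], [3]. Localization has been studied through Cramér-Rao bounds [4], recently also conditioned on detection [5], and through Ziv-Zakai bounds [6], [7]. These bounds are evaluated for given waveforms, and they do not cover a receiver that chooses freely which estimates to release. Later work on joint detection and estimation develops sequential and minimax rules [8], [9], again without optimizing the signals.

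The second line is the theory of parameter modulation. There the signals are optimized, and in Gaussian noise the error can decay exponentially in the energy [10], [11]. Bounds for fading channels are given in [12]. Closest to our criterion are the weak-noise formulations of [13], [14], which also exclude an outage event from the error. That event, however, is defined through the noise and the true parameter, and the receiver need not know whether it occurred. In [1] the receiver must decide, as in erasure decoding [15], and it pays for every gross error that it fails to notice.

We know of no earlier determination of the optimum exponent for the criterion of [1]. We obtain it here over all waveforms when $\beta$ is below an explicit constant, and over asymptotically orthogonal waveforms for all $\beta$. The starting point is a feature of the likelihood ratio computed in [1]: it is never smaller than $(1+E)^{-MN}$. Any path may have faded, so a missing echo is only weak evidence against a position. We combine this fact with the geometry of the positions that a subset of the paths cannot distinguish.

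As in [10], [11], our results are limits imposed by energy alone. The lower bounds hold at any bandwidth, but the waveforms that attain them at fixed $\beta$ have bandwidth exponential in $E$.

Section II formulates the problem and derives the exponent. Section III treats vanishing $\beta$ and the antenna configurations of [1]. Section IV concludes, and the longer proofs are collected in the Appendix.

## II. Optimum Localization with Withheld Estimates

### A. System Description

There are $L=MN$ paths $\ell=(m,n)$. The position $\theta$ has the uniform law $\pi$ on a compact semialgebraic set $\Omega\subset\mathbb R^d$ of positive volume. The delays $\tau_\ell(\theta)\ge0$ are semialgebraic and real-analytic on a connected open neighborhood of $\Omega$. Bistatic ranges qualify when $\Omega$ contains no antenna and $d\geq 2$. We assume that, for almost every $\theta$, no other point of $\Omega$ has the same $L$ delays.

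The waveforms $s_1,\dots,s_M$ have unit energy and are supported on $[0,T_s]$. The observation interval $[0,T]$ contains every echo in full. Let $e_\ell(\theta)\in L^2[0,T]^N$ be the unit vector whose $n$th component is $s_m(\cdot-\tau_\ell(\theta))$ and whose other components vanish. Without path loss, the model of [1] is

$$
\mathsf H_0:\ X=W,\qquad\quad \mathsf H_1:\ X=\sqrt E\sum_\ell g_\ell e_\ell(\theta)+W .
$$

Here $W$ is standard complex white noise, $g\sim\mathcal N_{\mathbb C}(0,I_L)$, and $\theta,g,W$ are independent.

Let $S(\theta)$ be the operator with columns $e_\ell(\theta)$, and put $\Gamma=S^HS$ and $V=S^HX$. By [1, Theorem 2], the conditional likelihood ratio is

$$
\mathcal L(X|\theta)=\frac{\exp\{E\,V^H(I+E\Gamma)^{-1}V\}}{\det(I+E\Gamma)} .\tag{1}
$$

We write $\mathcal L(X)=\int\mathcal L(X|\theta)\,\pi(d\theta)$. The posterior mean square error of the posterior mean is denoted by $\mathcal C_o(X)$.

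A *scheme* consists of waveforms, an estimator $\hat\theta(X)$, and a possibly randomized rule for releasing the estimate. Let $\mathcal R$ be the event that the estimate is released. Fix $\alpha\in(0,1)$ and define

$$
\mathcal J=\mathsf E_1\big[\|\hat\theta-\theta\|^2\,\big|\,\mathcal R\big],\qquad
\mathcal J^*(E,\beta)=\inf\{\mathcal J:\ \mathsf P_0(\mathcal R)\le\alpha,\ \mathsf P_1(\mathcal R)\ge1-\beta\},
$$

where the infimum is over all schemes. Both tests of [1] are of this form. The two-step test first applies the Neyman-Pearson test of level $\alpha$. After a detection, it releases the posterior mean if $\mathcal C_o(X)\le\lambda$.

The positive constants $c,C$ may change from line to line. They never depend on $E$, on $\beta$ or on the scheme. Throughout, $E$ is sufficiently large.

### B. Ambiguous Sets of Paths

For a set $A$ of paths, let $\tau_A=(\tau_\ell)_{\ell\in A}$ and let $r_A$ be the maximal rank of its differential. Put

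$$
k_A=d-r_A,\qquad w_A=\frac{2}{k_A+2}.
$$

Call $A$ *ambiguous at* $\theta$ if some $\theta'\ne\theta$ in $\Omega$ satisfies $\tau_A(\theta')=\tau_A(\theta)$. Let $\mathcal A(\theta)$ be the family of such sets. It always contains the empty set, for which $k_\emptyset=d$. For typical $\theta$, the competing positions form a set of dimension $k_A$. The case $k_A=0$ corresponds to isolated ghost targets.

The exponent will be expressed through the random variable

$$
Z=Z(\theta,g)=\min_{A\in\mathcal A(\theta)}\ \frac{2}{k_A+2}\sum_{\ell\notin A}|g_\ell|^2 .\tag{2}
$$

The minimizer is almost surely unique, and we call it $A^*$. Let $F$ be the distribution function of $Z$ and let $z(\beta)=F^{-1}(\beta)$. Finally, with $p_A=\pi\{\theta:A\in\mathcal A(\theta)\}$, set

$$
D=\min\{L-|A|:p_A>0\},\qquad x_0=\frac{D}{(d+2)(L-D+1)},\qquad \beta_0=F(x_0).\tag{3}
$$

Thus $D$ is the least number of paths whose loss makes the position ambiguous with positive probability. Any $d-1$ paths are ambiguous almost everywhere, so $1\le D\le L-d+1$.

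**Lemma 1.** *The function $F$ is continuous and strictly increasing on $[0,\infty)$. On every bounded interval, $F(x+1/E)-F(x)\ge cE^{-L}$. As $x\to0$,*

$$
F(x)\sim\kappa x^D,\qquad \kappa=\frac1{D!}\sum_{|A|=L-D}p_A\,w_A^{-D}.
$$

*Proof.* We have $Z=\|g\|^2\zeta$, where $\zeta\in(0,1]$ is independent of $\|g\|^2$. The density of $\|g\|^2$ is $s^{L-1}e^{-s}/(L-1)!$. Conditioning on $\zeta$ gives the first two claims, since $[x/\zeta,(x+1/E)/\zeta]$ has length at least $1/E$ and $\zeta\ge c$ with probability at least $1/2$.

A sum of $b$ of the variables $|g_\ell|^2$ is at most $y$ with probability $\sim y^b/b!$ as $y\to0$. Two different sums in (2) together involve at least $D+1$ paths, so both are $O(x)$ with probability $O(x^{D+1})$. Inclusion-exclusion gives the last claim. ∎

Let $\mathsf P^A$ be the joint law of $(\theta,g,X)$ when the echoes of the paths outside $A$ are deleted from $X$. Under $\mathsf P^A$, the conditional law of $X$ given $\theta$ depends only on $\tau_A(\theta)$. Write $\mathbb B(\theta,r)$ for a closed ball and define

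$$
\mathcal T_A(\theta,h)=\{\theta'\in\Omega:\ \|\tau_A(\theta')-\tau_A(\theta)\|_\infty\le h\}.
$$

The next lemma contains all the geometry that we need.

**Lemma 2.** *For every sufficiently small $\delta>0$ there is a set $\Omega_\delta\subset\Omega$ with $\pi(\Omega_\delta)\ge1-\delta^c$ such that the following hold for every $A$.*

*(a) If $\theta\in\Omega_\delta$ and $h\le\delta$, then $\mathbb B(\theta,\delta)\subset\Omega$ and $\pi(\mathcal T_A(\theta,h))\le\delta^{-C}h^{d-k_A}$.*

*(b) If $\theta\in\Omega_\delta$ and $A\notin\mathcal A(\theta)$, then $\mathcal T_A(\theta,h)\subset\mathbb B(\theta,h/\delta)$.*

*(c) Let $G_A=\{\theta\in\Omega_\delta:A\in\mathcal A(\theta)\}$. For every scheme and every $\varepsilon>0$,*

$$
\mathsf P^A\big(\mathcal R,\ \theta\in G_A,\ \|\hat\theta-\theta\|\le\varepsilon\big)\le\delta^{-C}\varepsilon^{k_A}\,\mathsf E^A\big[\|\hat\theta-\theta\|^2\mathbb 1_{\mathcal R}\big].
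$$

*Proof.* See the Appendix. ∎

Unless stated otherwise, we take $\delta=E^{-C_1}$, with $C_1$ chosen so that $\pi(\Omega_\delta)\ge1-E^{-L-1}$.

### C. A Lower Bound for All Schemes

We first show that any error a scheme makes when some paths are absent is also made under $\mathsf H_1$, with at most a polynomial discount.

**Lemma 3.** *For all waveforms, every $A$ and every function $\varphi\ge0$,*

$$
\mathsf E_1[\varphi(\theta,X)]\ge(1+E)^{-(L-|A|)}\,\mathsf E^A[\varphi(\theta,X)].
$$

*Proof.* Condition on $\theta$ and $g_A$, and subtract the echoes of $A$ from $X$. The density of $\mathsf P_1$ with respect to $\mathsf P^A$ is then (1), written for the remaining paths. Its numerator is at least 1. By Hadamard's inequality, its denominator is at most $(1+E)^{L-|A|}$. ∎

We also need a comparison in the opposite direction. Put $B=A^c$ and $a=\sqrt E\,\|\sum_{\ell\in B}g_\ell e_\ell(\theta)\|$. Under $\mathsf P_1$,

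$$
\Lambda_A:=\ln\frac{d\mathsf P_1}{d\mathsf P^A}(\theta,g,X)=a^2+2a\nu,\tag{4}
$$

where $\nu\sim\mathcal N(0,1/2)$ is independent of $(\theta,g)$. Define the thresholds $t_A(x)=Ex/w_A+1$.

For orthogonal waveforms, $a^2=E\|g_B\|^2$. Correlated waveforms can increase $a^2$ by a factor of up to $M$ when the phases are favorable. The next lemma shows that, in the lower tail, the unfavorable phases outweigh the favorable ones.

**Lemma 4.** *For all waveforms and $0<x\le x_0$, we have $\mathsf P_1(\Lambda_{A^*}\le t_{A^*}(x))\ge F(x)$.*

*Proof.* See the Appendix. ∎

We now turn such a probability into a bound on the error. The passage from many competing positions to a mean square error is in the spirit of [6], [11].

**Lemma 5.** *Fix $c_1>0$. Suppose that a scheme satisfies $\mathsf P_1(\mathcal R)\ge1-\beta$ and, for some $x>0$,*

$$
\mathsf P_1(\Lambda_{A^*}\le t_{A^*}(x))\ge\beta+c_1E^{-L}.
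$$

*Then $\mathcal J\ge E^{-C}e^{-Ex}$.*

*Proof.* We may assume $\mathcal J<\infty$. By absolute continuity $\mathsf P_0(\mathcal R)>0$, so Lemma 3 with $A=\emptyset$ gives $\mathcal J>0$. Put $p=c_1E^{-L}/3$ and $\varepsilon^2=\mathcal J/p$.

The event $\mathcal R\cap\{\Lambda_{A^*}\le t_{A^*}(x)\}$ has $\mathsf P_1$-probability at least $3p$. Markov's inequality gives $\mathsf P_1(\mathcal R,\|\hat\theta-\theta\|>\varepsilon)\le p$, and $\pi(\Omega\setminus\Omega_\delta)\le p$. Hence there is a fixed set $A$ with

$$
\mathsf P_1\big(\mathcal R,\ \theta\in G_A,\ \|\hat\theta-\theta\|\le\varepsilon,\ \Lambda_A\le t_A(x)\big)\ge2^{-L}p .
$$

By the definition of $\Lambda_A$, the same event has $\mathsf P^A$-probability at least $2^{-L}p\,e^{-t_A(x)}$. Lemma 3 and Lemma 2(c) now give

$$
\mathcal J\ge(1+E)^{-L}\,\mathsf E^A\big[\|\hat\theta-\theta\|^2\mathbb 1_{\mathcal R}\big]\ge E^{-C}\varepsilon^{-k_A}e^{-t_A(x)} .
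$$

Substituting $\varepsilon^2=\mathcal J/p$ yields $\mathcal J^{1+k_A/2}\ge E^{-C}e^{-Ex(1+k_A/2)}$, which is the claim. ∎

*Remark 1:* The proof explains the weights in (2). A receiver of accuracy $\varepsilon$ must resolve about $\varepsilon^{-k_A}$ positions that agree on $A$. When the other paths fade, noise imitates their echoes at any one of these positions with probability about $e^{-E\|g_B\|^2}$. The resulting gross errors are released, and their probability must not exceed about $\varepsilon^2$. This forces $\varepsilon^{k_A+2}\gtrsim e^{-E\|g_B\|^2}$.

### D. The Optimum Exponent

For the matching upper bound we use binary phase codes, that is, waveforms equal to $\pm T_s^{-1/2}$ on each of $K$ equal chips.

**Lemma 6.** *There are constants $C_0,C$ with the following property. For every $x\ge C_0(\ln E)/E$ there exist binary phase codes with cross-correlations at most $E^{-4}$, a vector $\tilde g\sim\mathcal N_{\mathbb C}(0,I_L)$ independent of $\theta$, and an event of $\mathsf P_1$-probability at least $1-CE^{-L-1}$ on which*

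$$
\mathcal L(X)\ge E^{-C}e^{E\|\tilde g\|^2-dEx/2},\tag{5}
$$

$$
\mathcal C_o(X)\le E^{C}e^{-Ex}\quad\text{whenever } Z(\theta,\tilde g)\ge x .\tag{6}
$$

*Proof.* See the Appendix. ∎

We can now state the main result.

**Theorem 1.** *Fix $\beta_1<\beta_0$, with $\beta_0$ as in (3). There is a constant $C$ such that, for all large $E$ and all $\beta$ with $C(\ln E/E)^D\le\beta\le\beta_1$,*

$$
E^{-C}e^{-Ez(\beta)}\ \le\ \mathcal J^*(E,\beta)\ \le\ E^{C}e^{-Ez(\beta)} .
$$

*The upper bound is attained by binary phase codes with the two-step test, and it holds for any fixed $\beta_1<1$.*

*Proof.* For the lower bound, take $x=z(\beta)+1/E$, which is at most $x_0$ for large $E$. Lemmas 4 and 1 give the hypothesis of Lemma 5.

For the upper bound, take $x=z(\beta)-1/E$. By Lemma 1, the lower limit on $\beta$ makes $Ex/\ln E$ as large as we wish, so Lemma 6 applies. Run the two-step test with $\lambda$ equal to the bound in (6).

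Suppose that the event of Lemma 6 occurs and that $Z(\theta,\tilde g)\ge x$. Taking $A=\emptyset$ in (2) gives $\|\tilde g\|^2\ge(d+2)x/2$. Hence (5) yields $\mathcal L(X)\ge E^{-C}e^{Ex}>1/\alpha$. The Neyman-Pearson threshold is at most $1/\alpha$, because $\mathsf E_0[\mathcal L(X)]=1$. The target is therefore detected, and by (6) the estimate is released. Using Lemma 1 again,

$$
\mathsf P_1(\mathcal R)\ge1-F(x)-CE^{-L-1}\ge1-\beta .
$$

Finally, $\mathcal J=\mathsf E_1[\mathcal C_o(X)\mid\mathcal R]\le\lambda$. ∎

The restriction $\beta<\beta_0$ is needed only to handle correlated waveforms. Let $\mathcal J^*_\rho(E,\beta)$ be the optimum over waveforms whose cross-correlations have modulus at most $\rho$ at every lag. In particular, $\mathcal J^*_1=\mathcal J^*$.

**Theorem 2.** *For every fixed $\beta\in(0,1)$ and $\rho\in(0,1]$, as $E\to\infty$,*

$$
z(\beta)-o(1)\ \le\ -\frac1E\ln\mathcal J^*_\rho(E,\beta)\ \le\ \big(1+(M-1)\rho\big)z(\beta)+o(1).
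$$

*Thus $z(\beta)$ is the exact exponent for all $\beta$ when $M=1$. For any $M$, it is the exact exponent among waveforms whose cross-correlations tend to zero.*

*Proof.* The first inequality follows from the upper bound in Theorem 1, whose codes have cross-correlations at most $E^{-4}$.

For the second, note that $\Gamma$ is block diagonal with blocks of size $M$, so $\|\Gamma\|\le\mu:=1+(M-1)\rho$. Fix $x'>z(\beta)$ and $x>\mu x'$. On the event $\{Z\le x'\}$, (4) gives

$$
\Lambda_{A^*}\le\mu Ex'/w_{A^*}+O(\sqrt E)\,|\nu| .
$$

Hence $\mathsf P_1(\Lambda_{A^*}\le t_{A^*}(x))\ge F(x')-o(1)$, uniformly over the waveforms. Since $F(x')>\beta$, Lemma 5 applies. Now let $x'\downarrow z(\beta)$ and $x\downarrow\mu z(\beta)$. ∎

## III. Application: How Many Estimates Must Be Withheld

### A. Classical Tests and Vanishing $\beta$

We next compare the optimum with schemes that release an estimate after every detection, or that withhold very few.

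**Theorem 3.** *Let $\sigma_\pi^2=\mathsf E\|\theta-\mathsf E\theta\|^2$.*

*(i) Every scheme satisfies $\mathcal J\ge\sigma_\pi^2\,\mathsf P_0(\mathcal R)\,(1+E)^{-L}$.*

*(ii) If $\beta\le cE^{-D}$, then $\mathcal J^*(E,\beta)\ge cE^{-D}$.*

*(iii) If $\beta\ge C(\ln E/E)^L$, then $\mathcal J^*(E,\beta)\le C(\ln E/E)^D$.*

*Consequently, for $\beta=E^{-b}$ and $E\to\infty$,*

$$
\ln\frac1{\mathcal J^*(E,E^{-b})}\ \sim\
\begin{cases}\kappa^{-1/D}E^{1-b/D},&0<b<D,\\[2pt] D\ln E,&D<b<L.\end{cases}\tag{7}
$$

*Proof.* (i) Apply Lemma 3 with $A=\emptyset$. Under $\mathsf P^\emptyset$, the observation has law $\mathsf P_0$ and is independent of $\theta$.

(ii) Choose $A$ with $|A|=L-D$ and $p_A>0$. Fix $\delta$, independently of $E$, so that $\pi(G_A)\ge p_A/2$. If $c$ is small, Lemma 3 gives $\mathsf P^A(\mathcal R^c)\le(1+E)^D\beta\le p_A/4$. Thus $\mathsf P^A(\mathcal R,\theta\in G_A)\ge p_A/4$.

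Split this event according to whether $\|\hat\theta-\theta\|\le1$. Lemma 2(c) bounds one part and Markov's inequality bounds the other, so $\mathsf E^A[\|\hat\theta-\theta\|^2\mathbb 1_{\mathcal R}]\ge c$. A second use of Lemma 3 gives the claim.

(iii) Apply Lemma 6 with $x=C_2(\ln E)/E$, where $C_2$ is so large that the bound in (6) is at most $E^{-D}$. Release the posterior mean after every Neyman-Pearson detection. By (5), the probability of a miss is at most

$$
\mathsf P(E\|\tilde g\|^2\le C\ln E)+CE^{-L-1}\le C(\ln E/E)^L .
$$

Since $\mathcal C_o$ is bounded, (6) and Lemma 1 give

$$
\mathcal J\le2\,\mathsf E_1[\mathcal C_o(X)]\le C\big(E^{-D}+F(x)\big)\le C(\ln E/E)^D .
$$

The second line of (7) follows from (ii) and (iii). The first follows from Theorem 1, since $z(\beta)\sim(\beta/\kappa)^{1/D}$ as $\beta\to0$. ∎

*Remark 2:* Part (i) applies to any detector with false alarm probability exactly $\alpha$ that reports a position after each detection. This covers the GLRT, and also the Neyman-Pearson test followed by Bayesian estimation. For both, $\mathcal J\ge\alpha\sigma_\pi^2(1+E)^{-L}$ with any waveforms. By (7), giving up a vanishing fraction $E^{-b}$ of the targets, with $0<b<D$, beats every power of $E$.

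### B. Examples

*Ranging with one antenna pair.* Let $d=M=N=1$, let $\Omega$ be an interval, and let the delay be affine and nonconstant. Only the empty set is ambiguous, so $Z=\frac23|g|^2$. By Theorem 2, for every $\beta\in(0,1)$,

$$
\mathcal J^*(E,\beta)=(1-\beta)^{(2/3+o(1))E}.
$$

*The configurations simulated in [1].* The transmitters are at $(m,0)$ and the receivers at $(0,n)$. Let $\Omega$ be the disc of radius 75 about the origin. The aggregate distance used in [1] is the square root of the sum of the two squared ranges. It is an increasing function of the distance from $\theta$ to the midpoint $(m/2,n/2)$.

A set of two or more paths can therefore be ambiguous only if its midpoints are collinear. The ghost is the mirror image of $\theta$ in their line. This gives $D=2$ for $M=N=2$ and $D=6$ for $M=N=3$. The corresponding detection diversities are 4 and 9.

For $M=N=2$, let $\Sigma_j$ be the sum of the $j$ smallest of the four variables $|g_\ell|^2$. Since $\Sigma_2\le\frac23\Sigma_3\le\frac12\Sigma_4$, we have $Z\ge\Sigma_2$. Equality holds when all six mirror images lie in $\Omega$ and differ from $\theta$. This is so for almost every $\theta$ with $\|\theta\|\le72.8$, hence on more than 94% of the disc. Therefore

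$$
0.94\,\mathsf P(\Sigma_2\le x)\le F(x)\le\mathsf P(\Sigma_2\le x)=1-3e^{-2x}+2e^{-3x}.
$$

Here $x_0=1/6$, so $\beta_0>0.059$. If 5% of the targets may go without an estimate, the optimum exponent over all waveforms and receivers satisfies $0.145<z(0.05)<0.151$.

## IV. Conclusion

For MIMO radar without path loss or a bandwidth limit, we have determined the best conditional localization error up to a polynomial factor, for $\beta$ in the range of Theorem 1. The exponent is a quantile of (2), and the two-step test of [1] attains it with binary phase codes. The error decays polynomially when the fraction of targets without an estimate is $E^{-b}$ with $D<b<MN$, and faster than any power when $0<b<D$.

One case remains open. For $M\ge2$, $\beta\ge\beta_0$ and unrestricted correlations, we have shown only that the exponent lies between $z(\beta)$ and $Mz(\beta)$.

## V. Appendix

*Proof of Lemma 2:* We use four standard facts of semialgebraic geometry [16].

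- (S1) Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. The boundary of a semialgebraic set has volume zero.
- (S2) Every semialgebraic function $f$ satisfies $P(\theta,f(\theta))=0$ for some nonzero polynomial $P$.
- (S3) If a smooth semialgebraic map has rank at most $j$ on a semialgebraic set, then the image of that set has dimension at most $j$.
- (S4) The fibers of a semialgebraic map have a uniformly bounded number of connected components.

Write $r=r_A$, $k=k_A$ and $\mathcal F_y=\{\theta\in\Omega:\tau_A(\theta)=y\}$. Let $j_A$ be the Euclidean norm of the vector of $r\times r$ minors of the differential of $\tau_A$, with $j_A=1$ if $r=0$. It is bounded on $\Omega$, and it is positive almost everywhere by analyticity. The coarea formula [17, Theorem 3.2.22] states that, for $\varphi\ge0$,

$$
\int_\Omega\varphi\,j_A\,d\theta=\int_{\tau_A(\Omega)}\int_{\mathcal F_y}\varphi\,d\mathcal H^k\,d\mathcal H^r(y),\tag{8}
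$$

where $\mathcal H^j$ is Hausdorff measure. For $r=0$ this is trivial.

**The regular set.** Let $\Delta(\theta)$ be the supremum of the numbers $\delta\in(0,1]$ for which the following conditions hold for every $A$. Put $\Delta(\theta)=0$ if there are none.

1. $\mathbb B(\theta,\delta)\subset\Omega$.
2. At every point of $\mathcal T_A(\theta,\delta)$, some $r\times r$ minor has modulus at least $\delta$. The empty minor is 1.
3. If $A\in\mathcal A(\theta)$, the fiber through $\theta$ contains a point at distance at least $\delta$ from $\theta$. Otherwise, $\|\tau_A(\theta')-\tau_A(\theta)\|_\infty\ge\delta\|\theta'-\theta\|$ for all $\theta'\in\Omega$.

Each condition persists when $\delta$ decreases. Set $\Omega_\delta=\{\Delta>\delta\}$. Then (b) is immediate.

We claim that $\Delta>0$ almost everywhere. By (S3), the image of the compact set $\{j_A=0\}\cap\Omega$ is $\mathcal H^r$-null. By (8), the fiber through almost every $\theta$ therefore avoids this compact set, and condition 2 follows by compactness. Almost every $\theta$ is also interior to $\Omega$. If $A$ is not ambiguous at such a point, the constant rank theorem forces $k=0$, so the differential at $\theta$ is injective. This gives the inequality in condition 3 near $\theta$, and compactness gives it elsewhere. The claim follows.

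By (S1) and (S2), $P(\theta,\Delta(\theta))=0$ for a nonzero polynomial $P$. Divide $P$ by the largest power of its last variable that divides it. The identity still holds where $\Delta>0$, and now $P(\cdot,0)$ is a nonzero polynomial. Thus $|P(\theta,0)|\le C\Delta(\theta)$ almost everywhere. The subset of $\Omega$ where a fixed nonzero polynomial has modulus at most $t$ has volume at most $Ct^c$. Hence $\pi(\Omega_\delta)\ge1-\delta^c$ for small $\delta$.

**Part (a).** To a minor with rows $I$, associate the map $\Psi(\theta)=(\tau_I(\theta),\theta^\circ)\in\mathbb R^d$, where $\theta^\circ$ lists the $k$ coordinates not used as its columns. The Jacobian of $\Psi$ equals this minor up to sign. Preimages with nonzero Jacobian are isolated, so by (S4) each point has at most $C$ of them.

By condition 2, $\mathcal T_A(\theta,h)$ is covered by finitely many sets on each of which one such map has Jacobian at least $\delta$ in modulus. Each image has volume at most $Ch^r$. The change of variables formula gives $\pi(\mathcal T_A(\theta,h))\le C\delta^{-1}h^r$.

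**Part (c).** We first show that, for every $y$ and every $v\in\mathbb R^d$,

$$
\mathcal H^k\big(\mathcal F_y\cap G_A\cap\mathbb B(v,\varepsilon)\big)\le\delta^{-C}\varepsilon^k\int_{\mathcal F_y}\|\theta-v\|^2\,d\mathcal H^k(\theta).\tag{9}
$$

Where a given minor has modulus at least $\delta$, the fiber lies locally in a graph over $\theta^\circ$ of slope at most $C/\delta$. There are at most $C$ such sheets above each point. The left side of (9) is therefore at most $C\delta^{-k}\varepsilon^k$.

We may assume that $\mathcal F_y$ contains a point $\theta_1\in G_A$. If $k=0$, condition 3 provides two points of $\mathcal F_y$ at distance at least $\delta$. The integral in (9) is then at least $\delta^2/2$.

If $k\ge1$, choose $\Psi$ with Jacobian at least $\delta$ in modulus at $\theta_1$. Its first two derivatives are bounded. The inverse function theorem thus gives a smooth inverse on a ball of radius $c\delta^2$ about $\Psi(\theta_1)$, with values in $\mathbb B(\theta_1,\delta)$. The slice $\{\tau_I=y_I\}$ of this ball is mapped onto a connected $k$-dimensional surface through $\theta_1$.

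Since $r$ is the maximal rank, the gradients of $\tau_I$ span those of $\tau_A$ along this surface. The surface therefore lies in $\mathcal F_y$. It projects onto a $k$-dimensional ball of radius $c\delta^2$, so the integral in (9) is at least $c\delta^{2k+4}$. This proves (9).

Under $\mathsf P^A$, the measure $\mathsf P^A(\mathcal R,\hat\theta\in dv\mid\theta)$ depends only on $y=\tau_A(\theta)$. Integrate (9) with respect to this measure and then with respect to $\mathcal H^r(dy)$. Apply (8) to both sides, using $j_A\ge\delta$ on $G_A$ and $j_A\le C$ on $\Omega$. This gives (c). ∎

*Proof of Lemma 4:* Fix $\theta$ and $A\in\mathcal A(\theta)$. Put $B=A^c$, $b=|B|$ and $\sigma=x/w_A$. For almost every $\theta$ we have $b\ge D$ and $|A|\le L-D$.

Write $g_B=\sqrt s\,u$ with $\|u\|=1$, and let $v=(|g_\ell|^2)_{\ell\in A}$. Condition on $\theta$ and on the moduli $|u_\ell|$. Then $s$, $v$, the phases of $u$ and the variable $\nu$ of (4) are independent. It suffices to prove the conditional inequality

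$$
\mathsf P_1\big(A^*=A,\ \Lambda_A\le t_A(x)\big)\ge\mathsf P_1\big(A^*=A,\ s\le\sigma\big).\tag{10}
$$

Indeed, averaging the right side and summing over $A$ gives $F(x)$.

**Reduction to a multiplier of mean one.** In (4) we have $a^2=Esq$, where $q=u^H\Gamma_{BB}u\ge0$. The phases are independent and uniform, and $\Gamma$ has unit diagonal, so $q$ has mean 1. Let $t=t_A(x)=E\sigma+1$. Solving the quadratic inequality shows that

$$
\Lambda_A\le t\iff a^2\big(\sqrt{t+\nu^2}+\nu\big)^2\le t^2 .
$$

By the symmetry of $\nu$, the squared parenthesis has mean $t+1$. Hence

$$
U=q\,\big(\sqrt{t+\nu^2}+\nu\big)^2/(t+1)
$$

is nonnegative, has mean 1, and is independent of $(s,v)$. Since $t^2/(t+1)\ge t-1=E\sigma$, the inequality $sU\le\sigma$ implies $\Lambda_A\le t$.

Define $\Phi(y)=\mathsf P_1(A^*=A,\ s\le y)$ and $f(\xi)=\Phi(\sigma/\xi)$, with $f(0)=\Phi(\infty)$. The event $\{A^*=A\}$ is determined by $(s,v)$. So (10) will follow from

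$$
\mathsf E[f(U)]\ge f(1).\tag{11}
$$

**The density of $\Phi$.** Up to a null set, $\{A^*=A\}$ is the convex cone $\mathcal K$ of pairs $(s,v)\ge0$ that satisfy

$$
w_As\le w_{A'}\Big(s\sum_{\ell\in B\setminus A'}|u_\ell|^2+\sum_{\ell\in A\setminus A'}v_\ell\Big)\qquad\text{for all }A'\in\mathcal A(\theta).
$$

For $s>0$, the constraints with $A'\supseteq A$ involve only the moduli of $u$. If one of them fails, then $\Phi=0$ and there is nothing to prove. Assume that they all hold.

Every other constraint involves a coordinate of $v$ and has $w_{A'}\ge2/(d+2)$. With $\gamma=w_A(d+2)/2$, the cone therefore contains $(1,\gamma\mathbf 1)$. It is invariant under adding positive multiples of this vector, and under increasing $v$.

The density of $\Phi$ is

$$
\phi(s)=\frac{s^{b-1}e^{-s}}{(b-1)!}\int\mathbb 1_{\mathcal K}(s,v)\,e^{-\sum_\ell v_\ell}\,dv .
$$

It is positive for $s>0$. It is also log-concave, because marginals of log-concave functions are log-concave [18]. Translating $v$ by $\gamma\sigma\eta\mathbf 1$ gives, for $\eta\ge0$,

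$$
\phi(\sigma(1+\eta))\ge\phi(\sigma)\,(1+\eta)^{b-1}e^{-\sigma(1+\gamma|A|)\eta}.
$$

Since $x\le x_0$,

$$
\sigma(1+\gamma|A|)\le\tfrac12x(d+2)(1+|A|)\le\tfrac12D\le\tfrac12b .
$$

Also $1+\eta\ge e^{\eta/2}$ on $[0,2]$. Consequently,

$$
\Phi(\infty)-\Phi(\sigma)\ge\sigma\phi(\sigma)\int_0^2\frac{d\eta}{1+\eta}=\sigma\phi(\sigma)\ln3>\sigma\phi(\sigma).\tag{12}
$$

**A supporting line.** We have $f'(\xi)=-y^2\phi(y)/\sigma$ at $y=\sigma/\xi$. The function $y^2\phi(y)$ is log-concave and vanishes at $0$ and at $\infty$. Hence there is a $\xi_*$ such that $f$ is concave on $[0,\xi_*]$ and convex on $[\xi_*,\infty)$.

Let $f_1$ be the tangent line to $f$ at $\xi=1$. Inequality (12) says that $f(0)>f_1(0)$. Thus $f$ is not concave on $[0,1]$, and so $\xi_*<1$. Convexity gives $f\ge f_1$ on $[\xi_*,\infty)$. On $[0,\xi_*]$, the difference $f-f_1$ is concave and is nonnegative at both ends. Therefore $f\ge f_1$ everywhere. Since $\mathsf E[U]=1$, (11) follows. ∎

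*Proof of Lemma 6:* Put $h=e^{-Ex/2}$ and $K=\lceil T_s/h\rceil$. Choose $C_0$ so large that $h\le\delta$ and $\rho:=K^{-1/3}\le E^{-4}$.

**The codes.** We follow the random-sign argument of Moon and Moser [19]. Draw the $MK$ chip signs independently and uniformly. Apart from the autocorrelations at lag zero, each aperiodic correlation is a sum of at most $K$ independent signs. By Hoeffding's inequality, its modulus exceeds $K^{2/3}$ with probability at most $2e^{-K^{1/3}/2}$. There are at most $2M^2K$ such sums, so some choice of signs keeps all of them within $K^{2/3}$.

The correlations of the waveforms interpolate the normalized discrete correlations linearly. Hence

$$
|\langle e_\ell(\theta),e_{\ell'}(\theta')\rangle|\le\rho\qquad\text{if }\ell\ne\ell'\ \text{ or }\ |\tau_\ell(\theta)-\tau_\ell(\theta')|>h .\tag{13}
$$

Each waveform has at most $K+1$ jumps, so we also have

$$
\|e_\ell(\theta)-e_\ell(\theta')\|^2\le C\|\theta-\theta'\|/h .\tag{14}
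$$

Condition on the true position $\theta$. By (13), $\Gamma=I+O(\rho)$. Define

$$
Y=\Gamma^{-1/2}S(\theta)^HX\sim\mathcal N_{\mathbb C}(0,I+E\Gamma),\qquad \tilde g=(I+E\Gamma)^{-1/2}Y .
$$

For every $\theta$, the vector $\tilde g$ is standard Gaussian, so it is independent of $\theta$.

Outside an event of probability $CE^{-L-1}$, we have $\theta\in\Omega_\delta$ and $\|\tilde g\|^2\le(L+2)\ln E$. We work on this event. Since $Y=\sqrt{1+E}\,(I+O(\rho))\tilde g$, for any fixed $C$ and every set $B$ of paths,

$$
\frac{\|Y_B\|^2}{1+CE\rho^2}\ge E\|\tilde g_B\|^2-1 .\tag{15}
$$

**The likelihood near the true position.** From (1),

$$
\mathcal L(X|\theta)=\frac{e^{\|Y\|^2-\|\tilde g\|^2}}{\det(I+E\Gamma)}\ge E^{-C}e^{\|Y\|^2}.
$$

Let $\mathcal U=\mathbb B(\theta,hE^{-2L-3})$, which lies in $\Omega$. The total variation distance between two shifts of white noise is at most a constant times the distance between the shifts. Use (14) and average over $g$. For every $\theta'\in\mathcal U$, the laws of $X$ at $\theta$ and at $\theta'$ are then within $CE^{-L-1}$ in total variation.

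The same holds for the uniform mixture over $\mathcal U$. Its density with respect to the law at $\theta$ is therefore at least $1/2$, except with probability $CE^{-L-1}$. Outside that event,

$$
\mathcal L(X)\ge\tfrac12\pi(\mathcal U)\,\mathcal L(X|\theta)\ge E^{-C}h^de^{\|Y\|^2}.\tag{16}
$$

Together with (15), this proves (5).

**The likelihood at other positions.** Partition $\Omega$ into the sets

$$
\mathcal Q_A=\big\{\theta':\ |\tau_\ell(\theta')-\tau_\ell(\theta)|\le h\text{ exactly when }\ell\in A\big\}\subset\mathcal T_A(\theta,h).
$$

Fix $\theta'\in\mathcal Q_A$, and put $B=A^c$ and $\Xi=\Gamma^{-1/2}S(\theta)^HS(\theta')$. By (13), the rows of $\Xi$ indexed by $B$ have norm $O(\rho)$.

Given $Y$, the rest of $X$ is white noise, both at the true position and under $\mathsf H_0$. The conditional mean of $\mathcal L(X|\theta')$ given $Y$ is therefore the likelihood ratio of the statistic $Y$ for a target at $\theta'$ against $\mathsf H_0$. For such a target, $Y$ has covariance $\Sigma=I+E\,\Xi\Xi^H$.

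We have $\det\Sigma\ge1$ and $Y^H\Sigma^{-1}Y\ge Y_B^H(\Sigma_{BB})^{-1}Y_B$. Moreover, $\|\Sigma_{BB}\|\le1+CE\rho^2$. By (15),

$$
\mathsf E_1[\mathcal L(X|\theta')\mid Y,\theta]=\frac{e^{\|Y\|^2-Y^H\Sigma^{-1}Y}}{\det\Sigma}\le e^{\|Y\|^2-E\|\tilde g_B\|^2+1}.
$$

Integrate over $\mathcal Q_A$, use Lemma 2(a), and apply Markov's inequality conditionally on $(Y,\theta)$. Except with probability $2^LE^{-L-1}$, we obtain for every $A$

$$
\int_{\mathcal Q_A}\mathcal L(X|\theta')\,\pi(d\theta')\le E^Ch^{d-k_A}e^{\|Y\|^2-E\|\tilde g_B\|^2}.
$$

By (16), the posterior probability of $\mathcal Q_A$ is thus at most $E^Ch^{-k_A}e^{-E\|\tilde g_B\|^2}$.

Now suppose that $Z(\theta,\tilde g)\ge x$. If $A\in\mathcal A(\theta)$, then $e^{-E\|\tilde g_B\|^2}\le h^{k_A+2}$, so $\mathcal Q_A$ has posterior probability at most $E^Ch^2$. If $A\notin\mathcal A(\theta)$, then $\mathcal Q_A\subset\mathbb B(\theta,h/\delta)$ by Lemma 2(b). The quantity $\mathcal C_o(X)$ is at most the posterior second moment about any point, in particular about $\theta$. Hence

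$$
\mathcal C_o(X)\le(h/\delta)^2+2^L(\operatorname{diam}\Omega)^2E^Ch^2 .
$$

Since $h^2=e^{-Ex}$ and $\delta=E^{-C_1}$, this proves (6). ∎
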